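# Exact Nonzero Spectra of Regular Directed Graphs with a Local Tree Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outliers and the spectral gap of a sparse non-Hermitian matrix are commonly computed from the local tree structure of its graph. We determine what this structure alone implies for unweighted directed graphs in which all indegrees and outdegrees equal $c\ge2$. For every such graph and every $g$, we construct another one with exactly the same nonzero eigenvalues, in which every cycle of length at most $g$ is directed. Combined with a theorem of Kim, Ormes and Roush, this characterizes the nonzero spectra of connected, aperiodic $c$-regular digraphs of girth greater than $g$, for each $g$. We then find the largest possible gap between $c$ and the real parts of the other eigenvalues. For random graphs the gap tends to $c-\sqrt c$. Its optimal limit is $c$ for locally tree-like oriented graphs, and $c-a_c$ for graphs of diverging girth, where $a_c\in(1/2,1)$ solves an explicit equation.

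---

***Introduction.*** A linear process on a directed network relaxes at a rate set by the distance from its leading eigenvalue to the rest of the spectrum. Large sparse networks often look like trees around a typical vertex, and it is natural to try to compute this distance on the tree.

Neri and Metz [1] developed such a theory for the outliers of matrices with a local tree structure; see also the review [2]. For an oriented $c$-regular graph with unit weights, their Eqs. (14) and (17) give one outlier at $c$ and a bulk that fills the disc of radius $\sqrt c$. For random regular digraphs this picture is now a theorem. Coste [3] bounded the other eigenvalues from above, He and Huang [4] found their limiting distribution, and Bordenave and Zhu [5] proved a quantitative lower bound.

Less is known without randomness. McKenzie [6] proved a square-root lower bound for non-backtracking matrices from local convergence and a moment condition on the degrees. Parzanchevski [7] proved one for almost-normal digraphs. De Bruijn digraphs have no nonzero eigenvalue besides $c$ [7], but they are full of short cycles. The nonzero spectra of primitive nonnegative matrices were characterized by Boyle and Handelman [8] over the reals, and by Kim, Ormes and Roush [9] over the integers. Marcus [10] showed how to make the graph regular. These theorems do not control the undirected cycles of the graph.

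In this Letter we show that all short cycles of a regular digraph, except the directed ones, can be removed without moving, adding or deleting a single nonzero eigenvalue. This solves the inverse problem for the nonzero spectrum of connected, aperiodic regular digraphs at every girth. We use the solution to find the regions that can contain the spectrum at large girth, and the largest amount by which the gap $c-\sqrt c$ can be exceeded.

***Nonzero spectra of directed graphs.*** Digraphs are finite and may have loops and parallel links. The entry $A_{jk}$ of the adjacency matrix counts the links from $j$ to $k$. A digraph is *$c$-regular* if all its indegrees and outdegrees equal $c$. Throughout, $c\geq2$.

The *nonzero spectrum* is the list of nonzero eigenvalues with their algebraic multiplicities. It is encoded by the polynomial $\det(1-wA)$. All eigenvalues of a $c$-regular digraph satisfy $|\lambda|\le c$, and $\lambda_1=c$ is one of them. The others all satisfy $|\lambda|<c$ exactly when the digraph is connected and aperiodic. The *spectral gap* is
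$$\gamma=c-\max_{j\ge2}\operatorname{Re}\lambda_j ,\tag{1}$$
where zero eigenvalues are included in the maximum.

***Tree-like graphs.*** A *cycle* means a cycle of the underlying undirected graph. Thus a loop has length one, and two links joining the same two vertices form a cycle of length two. A cycle is *directed* if its links all point the same way round. The *girth* is the length of a shortest cycle, directed or not. A digraph of girth greater than two is *oriented*.

A sequence of digraphs of growing size is *locally tree-like* if, for each fixed radius, the fraction of vertices whose ball of that radius contains a cycle tends to zero. This is the notion used in [1]. Diverging girth is a stronger condition, since it allows no exceptional vertices.

***General theory.*** Our main result is the following.

**Theorem 1.** *For every $c$-regular digraph $H$ and every $g\ge1$, there is a $c$-regular digraph $G$ with more than $g$ vertices such that*
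$$\det(1-wA_G)=\det(1-wA_H)\tag{2}$$
*and every cycle of $G$ of length at most $g$ is directed.*

The exception for directed cycles is necessary. The length of a shortest directed cycle is the least $k$ with $\operatorname{tr}A^k\neq0$, and the nonzero spectrum fixes this number. Theorem 1 shows that it is exactly the largest girth of a $c$-regular digraph with that nonzero spectrum.

A covering graph of $H$ can have large girth, but it generally acquires new nonzero eigenvalues. We also replace vertices by fibres, but we insert networks of large girth that make every signal constant on each fibre. Coincidences between long paths produce this effect, so no short cycle is needed. The new part of the matrix is then nilpotent. All proofs are in the Supplement.

***Adjacency matrices.*** Let $\lambda_1=c$, and let $\lambda_2,\dots,\lambda_N$ be complex numbers with $0<|\lambda_j|<c$. Write $s_k=\sum_j\lambda_j^k$, and let $\mu$ be the Möbius function. The nonzero spectrum of any digraph satisfies
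$$\prod_{j=1}^N(1-\lambda_jw)\in\mathbb Z[w],\qquad \sum_{d\mid k}\mu(k/d)\,s_d\ge0\quad(k\ge1),\tag{3}$$
because the sum counts the closed walks of least period $k$.

**Theorem 2.** *Let $\lambda_1,\dots,\lambda_N$ be as above.*

*(a) The list is the nonzero spectrum of a $c$-regular digraph of girth greater than $g$ if and only if (3) holds and $s_1=\dots=s_g=0$.*

*(b) It is the nonzero spectrum of every member of some locally tree-like sequence of $c$-regular digraphs if and only if (3) holds. The sequence can be chosen with a bounded number of cycles of each length. It can be chosen oriented if and only if, in addition, $s_1=s_2=0$.*

So the local tree structure of [1] places no restriction of its own on these spectra. For example, there is a sequence with boundedly many cycles of each length in which every eigenvalue other than $c$ is zero.

Large girth does restrict the spectrum, through the vanishing traces and integrality. Let $U$ be a Jordan domain, symmetric about the real axis, with $0\in U\subset\{|\lambda|<c\}$. Its *conformal radius* is $R(U)=1/\psi'(0)$, where $\psi$ maps $U$ conformally onto the unit disc with $\psi(0)=0$ and $\psi'(0)>0$.

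**Theorem 3.** *(a) Suppose $R(U)>1$. Let $\Lambda$ be a finite, possibly empty, conjugation-invariant subset of $\{|\lambda|<c\}\setminus\overline U$. For every $g$ and $\varepsilon>0$, there is a $c$-regular digraph of girth greater than $g$ that has the simple eigenvalue $c$, one eigenvalue within $\varepsilon$ of each point of $\Lambda$, and all its remaining eigenvalues in $U$.*

*(b) Suppose $R(U)<1$. There is $\kappa>0$ such that, for all large $g$, every $c$-regular digraph with no directed cycle of length at most $g$ has at least $\kappa g$ eigenvalues outside $\overline U$.*

***Laplacian matrices.*** The Laplacian of a $c$-regular digraph is $A-c$. The gap (1) is therefore the asymptotic relaxation rate of the continuous-time random walk. To optimize it, we apply Theorem 3 to a disc cut by a vertical line. Define $a_c=c\cos\theta$, where $\theta\in(0,\pi/2)$ is the unique solution of
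$$c\Big(1-\frac\theta\pi\Big)\frac{\sin\big(\pi\theta/(\pi-\theta)\big)}{\sin\theta}=1 .\tag{4}$$
Then $1/2<a_c<1$, and $a_c\to1/2$ as $c\to\infty$.

**Theorem 4.** *(a) Every locally tree-like sequence of oriented $c$-regular digraphs has $\limsup\gamma\le c$, and there is such a sequence with $\gamma=c$ throughout.*

*(b) As $g\to\infty$, the supremum of $\gamma$ over $c$-regular digraphs of girth greater than $g$ tends to $c-a_c$.*

| Limiting gap | $c=2$ | $c=3$ | general $c$ |
|---|---|---|---|
| Random regular digraphs [1,3,4] | 0.586 | 1.268 | $c-\sqrt c$ |
| Optimum at diverging girth | 1.446 | 2.476 | $c-a_c$ |
| Optimum for locally tree-like oriented graphs | 2 | 3 | $c$ |

***Discussion.*** Our results do not contradict the formulas of [1] for random regular digraphs. They show that these formulas cannot be derived from a local tree structure alone, and they identify exactly which nonzero spectra that structure allows in the connected, aperiodic case.

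We treat unit weights and regular degrees only. Our graphs are very large compared with $g$, and we do not claim that they are expanders. For non-normal matrices, a large spectral gap does not imply expansion [11]. We leave open which spectra remain possible when expansion, or girth logarithmic in the size, is required as well.

---

# Supplemental Material

## S1. INTRODUCTION

Section S2 states the results we quote and proves two standard lemmas. Section S3 constructs the networks on which the proof rests, and Section S4 uses them to prove Theorem 1. Theorems 2, 3 and 4 are proved in Sections S5, S6 and S7.

## S2. PRELIMINARIES

### A. Quoted results

Besides classical complex analysis and the Fine–Wilf theorem on periodic words, we use three results.

**Marker lemma** (Krieger [12]; see [13, Lemma 10.1.8]). *Let $X$ be a shift space with shift $\sigma$, and let $M\ge1$. There is a clopen set $F\subset X$ such that the sets $\sigma^iF$, $0\le i<M$, are disjoint, and such that if $\sigma^ix\notin F$ for all $|i|<M$, then the word $x_{-M}\cdots x_M$ has a period less than $M$.*

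**Kim–Ormes–Roush theorem** [9]. *Nonzero complex numbers $\lambda_1,\dots,\lambda_N$ that satisfy (3), with $\lambda_1>|\lambda_j|$ for $j\ge2$, form the nonzero spectrum of a primitive nonnegative integer matrix.*

**Fekete's theorem** [14]. *If $E\subset\mathbb C$ is compact, symmetric about the real axis, and of logarithmic capacity less than one, then some monic $Q\in\mathbb Z[w]$ has $\max_E|Q|<1$.*

### B. Adding links without creating short cycles

Fix $g$. Put $\beta=(2c)^{2g+2}$, and fix a power $b=c^t>3\beta$. A *stub* is a half-link not yet joined to another one. The next lemma uses the switching argument of Erdős and Sachs [15].

**Lemma S1.** *Suppose each vertex of a graph carries at most $2c$ half-links, including its stubs. Let $X,Y$ be disjoint sets of stubs with $|X|=|Y|\ge b$. Then $X$ can be paired with $Y$ so that no new link lies on a cycle of length at most $2g$.*

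*Proof.* Call two half-links *near* if their vertices are at distance at most $2g$. At most $\beta$ half-links are near a given one.

Take a largest partial pairing with the stated property, and suppose that $x\in X$ and $y\in Y$ are unpaired. Every unpaired element of $Y$ is near $x$, since otherwise we could add a link. Hence there are more than $2\beta$ pairs, and some pair $x'y'$ has neither end near $x$ or $y$. Replace it by $xy'$ and $x'y$.

A cycle of length at most $2g$ through just one of these two links would make $y'$ near $x$, or $x'$ near $y$. A cycle of that length through both contains an old path from $y'$ to $y$ or to $x'$. The first would make $y'$ near $y$. The second would put the old link $x'y'$ on a cycle of length at most $2g$. So the larger pairing also has the property, a contradiction. ∎

Repeated use of the lemma never creates a cycle of length at most $2g$.

We can also *glue* two disjoint vertex sets of equal size at least $b$, provided their degrees are less than $2c$. To do so, join them by a matching from Lemma S1 and contract it. Several disjoint pairs of sets can be glued at once. Contracting a matching at most halves the length of a cycle, so gluing creates no cycle of length at most $g$.

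### C. Making a graph regular

The following is Marcus's state-splitting argument [10].

**Lemma S2.** *An irreducible nonnegative integer matrix $B$ with spectral radius $c$ has the same nonzero spectrum as some $c$-regular digraph.*

*Proof.* Choose a positive integer vector $x$ with $Bx=cx$. If $x$ is not constant, some vertex $v$ with maximal $x_v$ has a link to a vertex of smaller value. Then $v$ has more than $c$ outgoing links. Any $c$ integers contain a nonempty subfamily with sum divisible by $c$. So the outgoing links of $v$ split into two nonempty classes, in each of which the values of $x$ at the endpoints sum to a multiple of $c$.

Replace $v$ by two copies, one for each class, and duplicate each link into $v$. Let $S$ be the incidence matrix from old vertices to their copies. Let $T$ count the links from new vertices to old endpoints. Then $B=ST$, and the new matrix is $TS$. It is irreducible, has the same nonzero spectrum, and gives each copy the indegree of its original. Its eigenvector $Tx/c$ is a positive integer vector with the same sum as $x$.

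The number of vertices has increased and cannot exceed this sum. The procedure therefore ends with a constant $x$, that is, with all outdegrees equal to $c$. Apply it first to the transpose, which makes all indegrees $c$, and then to the resulting graph. ∎

## S3. NETWORKS THAT EQUALIZE SIGNALS

A *network of depth $\ell$* has layers $V_0,\dots,V_\ell$, with links only from $V_{i-1}$ to $V_i$. Each vertex outside $V_\ell$ has $c$ outgoing links, and each vertex outside $V_0$ has $c$ incoming links. The layers have a common size, the *width*. The vertices of $V_0$ are *inputs* and those of $V_\ell$ are *outputs*. Paths in a network are directed.

A *signal* is a function on the inputs. It is extended layer by layer, by summing over incoming links.

A network is *rainbow* if its inputs are coloured with $c^\ell$ colours so that each output is reached by exactly one path from each colour class. Counting paths shows that each class then has size $c^{-\ell}$ times the width.

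**Proposition S3.** *For some $L\ge2$ and $m\ge b$, there is a rainbow network of depth $L$ and girth greater than $g$, with colour classes of size $m$, whose outputs split into $c^L$ classes of size $m$ such that every signal is constant on each output class.*

### A. Butterflies

For $\ell\geq1$ and $m'\ge b$, define a network $\mathcal B(\ell,m')$ as follows. Each layer consists of $c^\ell$ groups of $m'$ vertices, indexed by the words of length $\ell$ in $c$ letters. Group $a_1\cdots a_\ell$ is joined by a perfect matching to each group $a_2\cdots a_\ell a$ in the next layer. We choose the matchings by Lemma S1, so the girth exceeds $g$.

Exactly one sequence of groups leads from a given input group to a given output group. Therefore:

- each output is reached by exactly one path from each input group;
- each input has exactly one path to each output group.

The network is rainbow, with the input groups as colours. A signal that is constant on each input group is constant on the whole output layer.

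### B. Producing equal outputs

Write $\alpha\Rightarrow\alpha'$ if there is a rainbow network of girth greater than $g$, whose width is a power of $c$, with the following structure.

- A fraction $\alpha$ of its inputs is divided into monochromatic *blocks* of size $b$.
- A fraction $\alpha'$ of its outputs is divided into blocks of size $b$.
- Every signal that is constant on each input block is constant on each output block.

All these fractions lie in $\mathbb Z[1/c]$. We will show that $0\Rightarrow1$.

**(i) $1\Rightarrow1$ at every depth $\ell$.** Use $\mathcal B(\ell,b)$, with its groups as blocks.

**(ii) $1-1/b\Rightarrow1$ at depth $t$.** In $\mathcal B(t,b)$, declare all input groups but one to be blocks. Each output has a unique ancestor in the remaining group. Its signal is the value at that ancestor, plus a constant common to all outputs. Each such ancestor reaches exactly $c^t=b$ outputs. Take these sets as the output blocks.

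**(iii) $0\Rightarrow\delta$ at depth $2t$, for some $\delta>0$.** Start with $\mathcal B(t,b)$. Take $b$ complete $c$-ary trees of depth $t$, directed towards their roots. Glue the $b$ leaves of each tree to a different output group. In the resulting graph $\mathcal P$, each root is reached by exactly one path from each of the $b^2$ inputs. The $b$ roots therefore always carry equal signals.

It remains to complete $\mathcal P$ to a rainbow network, since each of its vertices in layers $t,\dots,2t-1$ lacks $c-1$ outgoing links. Take $K$ copies of $\mathcal P$ for each of the $(b^2)!$ bijective colourings of its inputs. Every vertex has a path to a root. Hence the $c^i$ paths from the inputs to a vertex in layer $i$ start at distinct colours. Call this set of colours the *palette* of the vertex.

We add new vertices to layer $i+1$, for $i=t,\dots,2t-1$ in turn. Suppose that, for every set of $c^i$ colours, the vertices of layer $i$ with that palette carry the same total number $N_i>0$ of outgoing stubs. By symmetry this holds for $i=t$.

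Consider all ordered $c$-tuples of pairwise disjoint sets of $c^i$ colours. Every set occurs in them the same number $\kappa_i>0$ of times. For each tuple, create $N_i/\kappa_i$ vertices in layer $i+1$, and label their $c$ incoming stubs by the members of the tuple. Use Lemma S1 to pair the outgoing stubs of each palette with the incoming stubs bearing that label.

The paths to a new vertex start at $c^{i+1}$ distinct colours. All palettes occur equally often among the new vertices of layer $i+1$, and also among the old ones. So the induction continues.

Each $N_i$ is a fixed positive rational multiple of $K$. We choose $K$ so that all $N_i/\kappa_i$ are integers and all $N_i\ge b$. The result is a rainbow network of girth greater than $g$. Add a disjoint $\mathcal B(2t,m')$, with $m'\ge b$ chosen to make the total width a power of $c$. The output blocks are the sets of roots of the copies of $\mathcal P$.

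**(iv) Mixtures.** Relations realized at the same depth can be combined convexly, with coefficients in $\mathbb Z[1/c]$. Take disjoint copies in the required proportions, with total width a large power of $c$.

**(v) If $0\Rightarrow\alpha$ and $\alpha\Rightarrow\alpha'$, then $0\Rightarrow\alpha'$.** Let the networks be $\mathcal N$ and $\mathcal N'$, with widths $W$ and $W'$. Take $bW$ copies of $\mathcal N'$ for each cyclic shift of its colours. Altogether, each colour $i$ then has $bWW'$ inputs, of which a fraction $\alpha$ lies in blocks.

For each such colour $i$, take $bW'$ copies of $\mathcal N$. They have $bWW'$ outputs, of which a fraction $\alpha$ lies in blocks. Glue these outputs to the inputs of colour $i$, block to block and remainder to remainder. The size of the remainder is a multiple of $b$, so this is allowed.

Colour each input of the combined network by the pair consisting of its colour in $\mathcal N$ and the index $i$ of its copy. An output has exactly one path from colour $i$ of the glued layer. The starting point of that path has exactly one path from each colour of $\mathcal N$. So the combined network is rainbow. Its width is a power of $c$. Every signal is constant on the glued blocks, and hence on the output blocks.

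### C. Proof of Proposition S3

By (i), (iii) and (iv), we have $\alpha\Rightarrow\alpha+(1-\alpha)\delta$ for every $\alpha\in[0,1]\cap\mathbb Z[1/c]$. Iterating with (v) gives $0\Rightarrow\alpha$ for some $\alpha\ge1-1/b$. By (i), (ii) and (iv), this $\alpha$ satisfies $\alpha\Rightarrow1$. Hence $0\Rightarrow1$.

Let $\mathcal N$ realize this relation, with depth $\ell$. The size $m$ of its colour classes is a power of $c$. By taking disjoint copies, we may assume that $m=bc^q$ with $q\ge1$. Then $\mathcal N$ has $c^{\ell+q}$ output blocks.

Take $c^q$ copies of $\mathcal N$ and $c^{\ell+q}$ copies of $\mathcal B(q,b)$. Glue the output blocks of the $i$-th copy of $\mathcal N$ to the $i$-th input groups of the butterflies, one block to each butterfly. Colour the inputs by pairs, as in (v).

This is a rainbow network of depth $L=\ell+q$ and girth greater than $g$, with colour classes of size $m$. Every signal is constant on the input groups of each butterfly, and hence on all $bc^q=m$ outputs of that butterfly. These sets are the output classes. ∎

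## S4. REMOVING SHORT CYCLES AT FIXED NONZERO SPECTRUM

We prove Theorem 1, with $L$ and $m$ from Proposition S3.

### A. Towers

Let $H^{[k]}$ be the digraph whose vertices are the directed walks $e_1\cdots e_k$ in $H$, with a link from $e_1\cdots e_k$ to each $e_2\cdots e_{k+1}$. It is $c$-regular. It is obtained from $H$ by taking line digraphs $k$ times. Each such step replaces a product $ST$ of incidence matrices by $TS$, so the nonzero spectrum is unchanged.

Apply the marker lemma to the space of bi-infinite walks in $H$, with $M=L+1$. Membership of a clopen set depends on finitely many coordinates. We thus obtain a set of walks of some common length $j\ge1$, called *markers*, with two properties.

1. Two occurrences of markers in a walk start more than $L$ positions apart.
2. Only finitely many bi-infinite walks contain no marker.

To check property 2, take a walk without markers. Each window of length $2M+1$ has least period below $M$. Consecutive windows overlap in $2M$ letters, so by the Fine–Wilf theorem their least periods agree. The whole walk therefore has period below $M$.

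Put $k=j+L$. For a marker $f$ and $0\le i\le L$, let $V_i(f)$ be the set of walks $ufv$ in which $u$ has length $L-i$ and $v$ has length $i$. Each of these sets has $c^L$ elements. By property 1, they are pairwise disjoint.

The sets $V_0(f),\dots,V_L(f)$ form a network inside $H^{[k]}$, which we call a *tower*. It has exactly one path from each input $uf$ to each output $fv$.

Let $\Gamma$ be obtained from $H^{[k]}$ by deleting the links and the inner vertices of all towers. In $\Gamma$, tower inputs have no outgoing links and tower outputs have no incoming links. So a closed walk in $\Gamma$ avoids the towers, and gives a periodic walk in $H$ without markers.

Two distinct directed cycles with a common vertex would give infinitely many such walks. By property 2, the directed cycles of $\Gamma$ are therefore vertex-disjoint. They are then the only strongly connected components of $\Gamma$ that contain a link. Consequently,

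$$\text{every long enough walk in }\Gamma\text{ goes }m\text{ times in a row round one directed cycle.}\tag{S1}$$

### B. The graph $G$

Replace each vertex $v$ of $\Gamma$ by the *fibre* $\{v\}\times\{1,\dots,m\}$. Replace each tower by a copy of the network of Proposition S3. Its colour classes are identified with the fibres over $V_0(f)$, and its output classes with the fibres over $V_L(f)$.

Each link $e:u\to v$ of $\Gamma$ will be replaced by the $m$ links
$$(u,\phi_e(y))\to(v,y),\qquad 1\le y\le m,$$
for a suitable map $\phi_e$.

First consider the directed cycles of $\Gamma$. On each one, select a link $e:u\to v$ and put $\phi_e(y)=\max(y-1,1)$. Use the identity map on the other links of the cycle. The graph over the cycle is then a single directed cycle, at level $y=1$, with one path leading away from it.

So far we have a disjoint union of such graphs, networks of girth greater than $g$, and isolated vertices. All its cycles of length at most $g$ are directed.

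For each remaining link of $\Gamma$, put one outgoing stub at every vertex of its initial fibre, and one incoming stub at every vertex of its terminal fibre. One adjustment is needed for each selected link $e:u\to v$, because it uses two outgoing links at $(u,1)$ and none at $(u,m)$. Since $c\ge2$, another link $e'$ leaves $u$. It belongs to $\Gamma$ and lies on no directed cycle of $\Gamma$. Move its outgoing stub from $(u,1)$ to $(u,m)$.

Every vertex now has $c$ incoming and $c$ outgoing half-links. For each remaining link, pair its $m$ outgoing stubs with its $m$ incoming stubs by Lemma S1. This defines the remaining maps $\phi_e$ and creates no cycle of length at most $g$. The resulting digraph $G$ is $c$-regular and has at least $m>g$ vertices.

### C. The determinant

The inner vertices of the inserted networks span no directed cycle. Eliminating them by a Schur complement gives
$$\det(1-wA_G)=\det\big(1-\widehat G(w)\big).$$
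Here $\widehat G(w)$ is indexed by the vertices of the fibres. It gives weight $w$ to each link over $\Gamma$, and weight $w^L$ to each path through a network. Eliminating the inner vertices of the towers likewise gives $\det(1-wA_{H^{[k]}})=\det(1-\widehat H(w))$.

Let $\widehat G(w)$ act on row vectors, and let $\mathcal C$ be the subspace of vectors that are constant on each fibre. For each link $u\to v$ of $\Gamma$, each vertex over $v$ receives one link from the fibre of $u$. Each output of a network receives exactly one path from each of its input fibres, as in the tower it replaces. Hence $\mathcal C$ is invariant, and $\widehat G(w)$ acts on it as $\widehat H(w)$.

On the quotient by $\mathcal C$ the networks contribute zero, by Proposition S3. A link $e:u\to v$ of $\Gamma$ sends a function $x_u$ on the fibre of $u$ to the function $w\,x_u\circ\phi_e$ on the fibre of $v$. The $n$-th power of the quotient map is therefore a sum, over the walks $e_1\cdots e_n$ in $\Gamma$, of terms
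$$w^n\,x_u\circ\phi_{e_1}\circ\dots\circ\phi_{e_n}.$$
The $m$-th iterate of $y\mapsto\max(y-1,1)$ is constant. By (S1), all these terms are constant functions when $n$ is large. So the quotient map is nilpotent, and $\det(1-\widehat G(w))=\det(1-\widehat H(w))$. This proves (2) and Theorem 1. ∎

## S5. THE INVERSE PROBLEM

We prove Theorem 2. The necessity of (3) was explained in the main text. A closed directed walk contains a directed cycle, so girth greater than $g$ forces $s_1=\dots=s_g=0$.

Conversely, assume (3). By the Kim–Ormes–Roush theorem and Lemma S2, the list is the nonzero spectrum of a $c$-regular digraph $H$. Let $G_g$ be the digraph given by Theorem 1. For $k\le g$, all its cycles of length $k$ are directed, so there are at most $s_k$ of them. This proves (a).

As $g\to\infty$, the size of $G_g$ diverges, while the degrees and the number of cycles of each length stay bounded. The sequence is therefore locally tree-like. For $g\ge2$, its members are oriented exactly when $s_1=s_2=0$. This proves (b). ∎

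## S6. REGIONS THAT CAN CONTAIN THE SPECTRUM

### A. The lower bound

We prove Theorem 3(b). The function $\log|\lambda/\psi(\lambda)|$ is harmonic in $U$ and continuous on $\overline U$. It is at least $\log|\lambda|$, and its value at $0$ is $\log R(U)<0$. By the Walsh–Lebesgue theorem, it is a uniform limit on $\overline U$ of real parts of polynomials. So there is a polynomial $P$ with
$$\operatorname{Re}P(\lambda)\ge\log|\lambda|\quad\text{on }\overline U,\qquad \operatorname{Re}P(0)=-\kappa_0<0 .$$

Let $g\ge\deg P$, and let $\lambda_1,\dots,\lambda_N$ be the nonzero eigenvalues of the digraph. Since $s_1=\dots=s_g=0$, we have $\sum_jP(\lambda_j)=NP(0)$, and Newton's identities give $N>g$. The product of the $\lambda_j$ is a nonzero integer. Therefore
$$\sum_{j=1}^N\big(\log|\lambda_j|-\operatorname{Re}P(\lambda_j)\big)\ge\kappa_0N>\kappa_0g .$$
The terms with $\lambda_j\in\overline U$ are nonpositive. Every term is bounded above by a constant depending only on $P$ and $c$. The claim follows. ∎

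### B. Reduction to an integer polynomial

We turn to Theorem 3(a). Choose $\rho<1$ with $\rho R(U)>1$, and put
$$U'=\{\lambda\in U:|\psi(\lambda)|<\rho\},\qquad E=\{0\}\cup\{w\ne0:1/w\notin U'\}.$$
The map $w\mapsto\rho/\psi(1/w)$ takes the exterior of $E$ conformally onto the exterior of the unit disc. So $E$ has capacity $1/(\rho R(U))<1$. Let $Q$ be given by Fekete's theorem.

Put $Z(w)=\prod_{\lambda\in\Lambda}(1-\lambda w)$. After an arbitrarily small conjugation-invariant change of $\Lambda$, we may assume that $Z$ and $Q$ have no common zero. The zeros of $Z$ are simple and lie in the interior of $E$.

No zero $\zeta$ of $Q$ has modulus $1/c$, because $\zeta\bar\zeta$ is an algebraic integer. We can therefore choose $r\in(1/c,1)$ such that the disc $D=\{|w|\le r\}$ lies in $E$ and contains no zero of $Z$, and such that $Q$ has no zero with $1/c\le|w|\le r$.

For a large integer $\nu$, let $T_\nu$ be the part of degree less than $\nu$ of the Taylor series of $-\log[(1-cw)Z(w)]$. Below, $C$ denotes constants independent of $\nu$.

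**Lemma S4.** *For all large $\nu$, there is $h\in\mathbb Z[w]$ with the following properties.*

1. *On $D$ we have $h=Ze^{T_\nu+\eta}$, where $\eta$ is holomorphic, $\eta=O(w^\nu)$ at $0$, and $|\eta|\le C$.*
2. *The zeros of $h$ in $E$ consist of one simple zero near each zero of $Z$, as close to it as we wish.*

Assume the lemma, and write $(1-cw)h(w)=\prod_j(1-\lambda_jw)$. Taking logarithms and using Cauchy's estimate for $\eta$, we find, for large $\nu$,
$$s_k=0\quad(k<\nu),\qquad |s_k-c^k|\le(|\Lambda|+Ck)\,r^{-k}\le\tfrac12c^k\quad(k\ge\nu).$$
The sum in (3) thus vanishes for $k<\nu$. For $k\ge\nu$ it is at least $\frac12c^k-3c^{k/2}\ge0$. Since $h$ has no zero in $D$, all the $\lambda_j$ but one have modulus less than $c$.

Take $\nu>g$. Theorem 2(a) gives a $c$-regular digraph of girth greater than $g$ with this nonzero spectrum. The zeros of $h$ in $E$ give the eigenvalues near $\Lambda$, and its other zeros give eigenvalues in $U'$. This proves Theorem 3(a).

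### C. Proof of Lemma S4

We make the coefficients integral by multiplying by exponentials, which creates no zeros. A similar device is used for arithmetic power series by Harbater [16].

Put $K_\nu=\sum_{k<\nu}(cw)^k$. The entire function $h_0=Ze^{T_\nu}$ has the form $K_\nu+w^\nu F_0$, with $F_0$ entire. As $\nu\to\infty$, it converges to $(1-cw)^{-1}$ locally uniformly in $|w|<1/c$.

Factor $Q=Q_{\rm in}Q_{\rm out}$ over $\mathbb R$, so that the zeros of $Q_{\rm in}$ have modulus below $1/c$ and those of $Q_{\rm out}$ have modulus above $r$. Then
$$\mathbb R[w]/(Q)=\mathcal A_{\rm in}\times\mathcal A_{\rm out},\qquad \mathcal A_{\rm in}=\mathbb R[w]/(Q_{\rm in}),\quad \mathcal A_{\rm out}=\mathbb R[w]/(Q_{\rm out}).$$
Fix submultiplicative norms on these algebras. A real entire function has a residue in each of them, by Hermite interpolation. We represent residues by polynomials of least degree.

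*Step 1: integrality modulo $Q$.* The integer polynomials form a lattice in $\mathbb R[w]/(Q)$. Given $\tau>0$, choose a lattice point $B_1$ within distance $C$ of
$$\big(F_0,\ (\tau Z-K_\nu)w^{-\nu}\big)\in\mathcal A_{\rm in}\times\mathcal A_{\rm out},$$
and put $P=K_\nu+w^\nu B_1$.

In $\mathcal A_{\rm out}$ we have $P=\tau Z\,(1+o(1))$ as $\tau\to\infty$ with $\nu$ fixed. Choose $\tau$ so large that $\|P^{-1}\|\le1$ there, and that $P/h_0=e^\xi$ for some $\xi\in\mathcal A_{\rm out}$.

In $\mathcal A_{\rm in}$ the elements $h_0^{-1}$ and $y=(B_1-F_0)/h_0$ are bounded uniformly in $\nu$, and $\|w^\nu\|\to0$. So for large $\nu$, the element $P=h_0(1+w^\nu y)$ has a bounded inverse, and
$$y'=\sum_{i\ge1}\frac{(-w^\nu)^{i-1}y^i}{i}$$
is bounded. The identity $\exp\log(1+x)=1+x$ gives
$$\sum_{i\ge1}\frac{w^{\nu(i-1)}(y')^i}{i!}=y\quad\text{in }\mathcal A_{\rm in}.\tag{S2}$$

For $\nu'\ge\nu$, put $\eta_0=w^\nu y'+w^{\nu'}Q_{\rm in}z$, where $z\in\mathcal A_{\rm out}$ is determined by $\eta_0\equiv\xi\pmod{Q_{\rm out}}$. In $\mathcal A_{\rm out}$ we have $r^{\nu'}\|w^{-\nu'}\|\to0$ as $\nu'\to\infty$. So for large $\nu'$ the second term of $\eta_0$ has modulus at most one on $D$, and $|\eta_0|\le C$ there.

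Write $h_1=h_0e^{\eta_0}=K_\nu+w^\nu F_1$, so that $F_1=F_0+h_0(e^{\eta_0}-1)/w^\nu$. By (S2), $F_1\equiv B_1$ modulo $Q_{\rm in}$. By the choice of $\xi$, the same holds modulo $Q_{\rm out}$. Thus $F_1\equiv B_1\pmod Q$, and the inverse of $h_1$ modulo $Q$ is bounded by $C$.

*Step 2: integrality modulo every power of $Q$.* Suppose that $h_j=K_\nu+w^\nu F_j$ satisfies $h_j\equiv h_1\pmod Q$, and that $F_j=B_j+Q^j\widetilde F_j$, with $\widetilde F_j$ entire, $B_j\in\mathbb Z[w]$ and $\deg B_j<j\deg Q$.

Choose a real polynomial $z_j$ of degree less than $\deg Q$ such that the residue of $\widetilde F_j+h_1z_j$ modulo $Q$ is an integer polynomial. By the bound on the inverse of $h_1$, we can keep the coefficients of $z_j$ bounded by $C$, uniformly in $j$. Put
$$h_{j+1}=h_j\exp(w^\nu Q^jz_j).$$
Then $F_{j+1}\equiv F_j+h_1z_jQ^j\pmod{Q^{j+1}}$, so the hypothesis holds for $j+1$.

On $\{|Q|<1\}$, the functions $h_j$ converge locally uniformly to
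$$h_\infty=Z\exp\Big(T_\nu+\eta_0+w^\nu\sum_{j\ge1}Q^jz_j\Big)=K_\nu+w^\nu F_\infty .$$
The function $h_\infty$ has property 1, and its zeros are those of $Z$. Also $F_\infty\equiv B_j\pmod{Q^j}$ for every $j$.

*Step 3: truncation.* Choose $\vartheta$ with $\max_E|Q|<\vartheta<1$, such that the level curve $|Q|=\vartheta$ is smooth. For $|Q(w)|<\vartheta$, Hermite's remainder formula gives
$$F_\infty(w)-B_j(w)=\frac1{2\pi i}\oint_{|Q(\zeta)|=\vartheta}\Big(\frac{Q(w)}{Q(\zeta)}\Big)^j\frac{F_\infty(\zeta)}{\zeta-w}\,d\zeta .$$
Hence the integer polynomials $h=K_\nu+w^\nu B_j$ converge to $h_\infty$ uniformly near $E$. For large $j$, Hurwitz's theorem gives property 2. On $D$, the ratio $h/h_\infty$ tends uniformly to one and equals $1+O(w^\nu)$ at $0$. This gives property 1. ∎

## S7. THE OPTIMAL SPECTRAL GAP

### A. Locally tree-like graphs

An oriented $c$-regular digraph on $n$ vertices has trace zero. So $\sum_{j\ge2}\operatorname{Re}\lambda_j=-c$, and $\gamma\le c+c/(n-1)$.

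For the example, let $H$ be the directed triangle with every link repeated $c$ times. Its eigenvalues are $c$ and $ce^{\pm2\pi i/3}$, and $s_1=s_2=0$. As in Section S5, Theorem 1 with $g=3,4,\dots$ gives a locally tree-like sequence of oriented graphs with this nonzero spectrum. They have more than three vertices, so zero is an eigenvalue and $\gamma=c$. This proves Theorem 4(a). ∎

### B. Graphs of large girth

For $0<a<c$, let $U_a=\{|\lambda|<c,\ \operatorname{Re}\lambda<a\}$, and write $a=c\cos\theta$. The map
$$\lambda\mapsto\Big(e^{-i\theta}\,\frac{\lambda-ce^{i\theta}}{\lambda-ce^{-i\theta}}\Big)^{\pi/(\pi-\theta)}$$
takes $U_a$ conformally onto the upper half-plane. It sends $0$ to $e^{i\pi\theta/(\pi-\theta)}$, and its derivative there has modulus $2\pi\sin\theta/(c(\pi-\theta))$. The conformal radius of the half-plane at a point $\zeta$ is $2\operatorname{Im}\zeta$. So $R(U_a)$ is the left side of (4).

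This radius is continuous in $a$. Since the domains increase strictly, it increases strictly from $0$ to $c$. Thus $a_c$ is well defined.

The domain $U_{1/2}$ is properly contained in a half-plane of conformal radius one, and $U_1$ properly contains the unit disc. Hence $1/2<a_c<1$. For fixed $a$, the formula gives $R(U_a)\to2a$ as $c\to\infty$, so $a_c\to1/2$.

If $a>a_c$, Theorem 3(a) with $\Lambda=\emptyset$ gives graphs of arbitrarily large girth with $\gamma>c-a$. If $a<a_c$, Theorem 3(b) shows that every $c$-regular digraph of large enough girth has at least two eigenvalues outside $\overline{U_a}$. Both have modulus at most $c$, so both have real part greater than $a$, and $\gamma<c-a$. This proves Theorem 4(b). ∎

---

## References

[1] I. Neri and F. L. Metz, "Eigenvalue outliers of non-Hermitian random matrices with a local tree structure," *Phys. Rev. Lett.* **117**, 224101 (2016).

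[2] F. L. Metz, I. Neri and T. Rogers, "Spectral theory of sparse non-Hermitian random matrices," *J. Phys. A* **52**, 434003 (2019).

[3] S. Coste, "The spectral gap of sparse random digraphs," arXiv:1708.00530.

[4] Y. He and J. Huang, "The oriented Kesten–McKay law for random regular digraphs," arXiv:2609.05297.

[5] C. Bordenave and Y. Zhu, "A second eigenvalue lower bound for the directed configuration model," arXiv:2611.07104.

[6] T. McKenzie, "An Alon–Boppana bound for the non-backtracking operator," arXiv:2609.17529.

[7] O. Parzanchevski, "Ramanujan graphs and digraphs," arXiv:1804.08028.

[8] M. Boyle and D. Handelman, "The spectra of nonnegative matrices via symbolic dynamics," *Ann. of Math.* **133**, 249 (1991).

[9] K. H. Kim, N. S. Ormes and F. W. Roush, "The spectra of nonnegative integer matrices via formal power series," *J. Amer. Math. Soc.* **13**, 773 (2000).

[10] B. Marcus, "Factors and extensions of full shifts," *Monatsh. Math.* **88**, 239 (1979).

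[11] J. C. Mehta and L. J. Schulman, "Edge expansion and spectral gap of nonnegative matrices," *Proc. SODA* (2020).

[12] W. Krieger, "On the subsystems of topological Markov chains," *Ergodic Theory Dynam. Systems* **2**, 195 (1982).

[13] D. Lind and B. Marcus, *An Introduction to Symbolic Dynamics and Coding* (Cambridge University Press, 1995).

[14] M. Fekete, *Math. Z.* **17**, 228 (1923); see also Le Baron O. Ferguson, *Approximation by Polynomials with Integral Coefficients* (American Mathematical Society, 1980).

[15] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg* **12**, 251 (1963).

[16] D. Harbater, "Convergent arithmetic power series," *Amer. J. Math.* **106**, 801 (1984).
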